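\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\PM}{{\rm PM}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{Power mean estimators of the Weibull tail coefficient:\\ a short proof of the second-order representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weibull tail coefficient (WTC) describes the decay of light tails such as those of the normal, Gamma and Weibull laws. Henriques-Rodrigues, Caeiro and Gomes estimate it through the power mean of exponent $p$ of the log-excesses, and their main theorem is a second-order distributional representation of that estimator. We give a short proof. The estimator factorizes exactly into a noise term that does not involve the model, a negligible threshold term, and a weighted mean of slopes of the log-quantile function. One deterministic first-order estimate of the slopes and the law of large numbers then give the bias, for every $p>-1$, $p\ne0$, and every intermediate sequence. Taken literally, the printed statement needs three amendments. They concern the uniformity of the second-order condition, the remainder when the bias terms cancel, and the limit law for $p\le-1/2$. We show that the statement fails without each of them.

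\medskip
\noindent\textbf{Keywords:} Log-excesses, Power mean, Second-order condition, Semi-parametric estimation, Weibull tail coefficient.
\end{abstract}

\section{Introduction and scope}

Consider $n$ \emph{independent, identically distributed} (IID) \emph{random variables} (RV's) with distribution function $F$ and \emph{order statistics} (OS's) $X_{1:n}\le\dots\le X_{n:n}$. The right tail of $F$ is of Weibull type, with \emph{Weibull tail coefficient} (WTC) $\theta>0$, if
\begin{equation}\label{FOC}
Q(s):=F^{\leftarrow}(1-e^{-s})=s^\theta L(s),
\end{equation}
where $F^\leftarrow$ is the generalized inverse of $F$ and $L$ is slowly varying at infinity (see Bingham \emph{et al.}~\cite{BGT}). Estimation of $\theta$ uses the top $k+1$ OS's, with $k$ an intermediate sequence,
\begin{equation}\label{int}
k=k_n\to\infty,\qquad k/n\to0 .
\end{equation}

The bias is governed by a \emph{second-order condition} (SOC). With $K_\beta(x):=\int_1^xu^{\beta-1}\,du$ for some $\beta\le0$, it reads
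\begin{equation}\label{SOC}
\ln L(sx)-\ln L(s)=B(s)K_\beta(x)(1+o(1))\quad\text{as } s\to\infty,\text{ uniformly in }1<x\le2 .
\end{equation}
As usual, $B(s)\to0$, $B$ is ultimately of constant sign, and $|B|$ is regularly varying with index $\beta$. We also allow $B\equiv0$, as in the Weibull model, and then put $\beta=0$. This is condition (A.2) of Gardes and Girard~\cite{GG06,GG08}, restricted to $x\le2$; see Table~1 of~\cite{GG08} for examples.

\subsection{WTC-estimators based on generalized means}

Write $V_{ik}:=\ln X_{n-i+1:n}-\ln X_{n-k:n}$, $1\le i\le k$, for the log-excesses. Their average ${\rm H}(k)$ is the estimator of Hill~\cite{Hill}. It is the case $p=1$ of the power mean studied by Gomes and Martins~\cite{GM},
\[
\PM_p(k):=\bigg(\frac1{k\,\Gamma(p+1)}\sum_{i=1}^kV_{ik}^p\bigg)^{1/p},\qquad p>-1,\ p\ne0,
\]
and the case $p=0$ of the mean-of-order-$p$ estimator (see Brilhante \emph{et al.}~\cite{BGP}),
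\[
{\rm H}_p(k):=\frac1p\bigg\{1-\Big(\frac1k\sum_{i=1}^ke^{pV_{ik}}\Big)^{-1}\bigg\},\quad p\ne0,\qquad {\rm H}_0(k):={\rm H}(k).
\]
These statistics estimate $\theta$ after normalization by one of
\[
t:=\ln(n/k),\qquad D_n:=\frac1k\sum_{i=1}^k\ln\ln\frac{n+1}{i}-\ln\ln\frac{n+1}{k+1},
\]
which leads to the four classes
\[
\widetilde\theta^{\rm GG}_p(k):=t\,\PM_p(k),\quad
\widetilde\theta^{\rm G}_p(k):=\frac{\PM_p(k)}{D_n},\quad
\widehat\theta^{\rm GG}_p(k):=t\,{\rm H}_p(k),\quad
\widehat\theta^{\rm G}_p(k):=\frac{{\rm H}_p(k)}{D_n}.
\]
The members based on ${\rm H}(k)$ were analysed by Girard~\cite{Gir} and Gardes and Girard~\cite{GG06}, and the third class by Caeiro \emph{et al.}~\cite{CHG}. The other classes are due to Henriques-Rodrigues \emph{et al.}~\cite{HCG}. Their main result, Theorem~3 of~\cite{HCG}, states that for $p>-1$, $p\ne0$,
\begin{equation}\label{printed}
\widetilde\theta^{\rm GG}_p(k)\eqd\theta\bigg\{1+\frac{\sigma_pZ_n}{p\sqrt k}
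+\Big(\frac{B(t)}\theta-\frac{p+1}{2t}\Big)(1+\op(1))\bigg\},
\qquad \sigma_p:=\sqrt{\frac{\Gamma(2p+1)}{\Gamma^2(p+1)}-1},
\end{equation}
with $Z_n$ asymptotically standard normal.

For $p=1$ and convergent $\sqrt kB(t)$, Gardes and Girard~\cite{GG06} obtain such a representation by conditioning on the threshold, expanding the conditional moments and applying Esseen's inequality. For general $p$, the only derivation we know is that of~\cite{HCG}. It expands each log-excess to third order and its $p$-th power to second order, sums, and then takes a $p$-th root of noise and bias together. The expansions are in the ratio of each excess to the threshold, on the exponential scale. Those ratios need not be small: for $k=\lfloor n^{2/3}\rfloor$ the largest one tends to $2$.

We keep the exponential representation used in all these papers, and the reduction to sample moments of exponential RV's used in~\cite{CHG,HCG}. Two changes shorten the argument. First, the noise is factored out exactly before anything is approximated. Second, the expansions of the log-excesses and of their powers are replaced by one tangent-plane estimate. Its quadratic error term also absorbs the large ratios, so that no truncation or conditioning is needed. Globally valid quadratic bounds were used for the function $K_\beta$ in~\cite{GG06,GG08}; here the idea is applied to the whole $p$-th power.

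We prove \eqref{printed} with three amendments, without which it is false or undefined.
\begin{enumerate}
\item[(a)] The SOC is understood uniformly, as in \eqref{SOC}. In~\cite{HCG} it is displayed as a limit, with no mention of uniformity, but the proof applies it simultaneously at points $x$ that tend to $1$.
\item[(b)] The remainder is $\op(|B(t)|+1/t)$; that is, each bias term has its own factor $1+\op(1)$. This is the same as in \eqref{printed} unless the two terms cancel.
\item[(c)] For $-1<p\le-1/2$, where $\sigma_p$ is not a real number, the bias is unchanged but the noise has a different rate and limit law.
\end{enumerate}

Section~\ref{s2} contains the proof and its consequences for the other three classes. Section~\ref{s3}, on which the proof does not depend, justifies (a)--(c). Section~\ref{s4} concludes.

\section{Non-degenerate asymptotic behaviour}\label{s2}

Throughout this section \eqref{FOC}, \eqref{int} and \eqref{SOC} are assumed. With $E_1,\dots,E_k$ IID standard exponential RV's, put
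\[
A_q:=\frac1k\sum_{i=1}^kE_i^q,\qquad
N_k:=\Big(\frac{A_p}{\Gamma(p+1)}\Big)^{1/p},\qquad
\varepsilon_n:=|B(t)|+\frac1t .
\]
By the law of large numbers, $A_q\to\Gamma(q+1)$ for every $q>-1$, and so $N_k\to1$, in probability. Identities involving the estimators are understood on events whose probability tends to one.

\subsection{Behaviour of the power mean WTC-estimator}

\begin{theorem}\label{main}
For every $p>-1$, $p\ne0$,
\begin{equation}\label{rep}
\widetilde\theta^{\rm GG}_p(k)\eqd\theta\Big\{N_k+\frac{B(t)}\theta-\frac{p+1}{2t}+\op(\varepsilon_n)\Big\}.
\end{equation}
If $p>-1/2$, then $N_k=1+\sigma_pZ_n/(p\sqrt k)$, with $Z_n$ asymptotically standard normal.
\end{theorem}

\begin{proof}
\emph{A deterministic estimate.} Consider the slopes
\[
\phi_s(y):=\frac{\ln Q(s+sy)-\ln Q(s)}{\theta y},\qquad y>0 .
\]
We claim that $0<\phi_s\le2$ for large $s$ and that, as $s\to\infty$,
\begin{equation}\label{key}
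\phi_s(y)^p=1+p\Big(\frac{B(s)}\theta-\frac y2\Big)+O(y^2)+o(B(s)),\qquad\text{uniformly in all }y>0 .
\end{equation}
For $y\le1$, conditions \eqref{FOC} and \eqref{SOC} say that
\[
\phi_s(y)=f(y,b):=\int_0^1\frac{1+b(1+uy)^\beta}{1+uy}\,du,\qquad\text{with } b=\frac{B(s)}\theta(1+o(1)).
\]
On $[0,1]\times[-\frac12,\frac12]$ the function $f$ is smooth, with values in $[\frac14,\frac32]$. At the origin it equals $1$ and has gradient $(-\frac12,1)$. Hence $f^p=1+p(b-y/2)+O(y^2+b^2)$, which gives \eqref{key}.

For $y>1$, \eqref{key} only asserts that $\phi_s(y)^p=O(y^2)$. By \eqref{FOC}, $\ln Q(2s)-\ln Q(s)\to\theta\ln2$, so doubling a large argument raises $\ln Q$ by an amount between $\theta/2$ and $\theta$. Since $Q$ is non-decreasing and $2\le1+y\le2^{\lceil y\rceil}$, we get $1/(2y)\le\phi_s(y)\le2$. As $p>-1$, this gives $\phi_s(y)^p\le\max(2^p,2y)$, and the claim is proved.

\smallskip
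\emph{Averaging.} Realize the sample as the image under $Q$ of $n$ IID standard exponential RV's, and let $T$ be the $(k+1)$-th largest of the latter. By lack of memory (R\'enyi~\cite{Ren}), the $k$ excesses over $T$, listed in random order, are IID standard exponential RV's $E_1,\dots,E_k$. The log-excesses are then the numbers $\theta(E_i/T)\,\phi_T(E_i/T)$, and we have the identity
\begin{equation}\label{factor}
\widetilde\theta^{\rm GG}_p(k)=\theta\,N_k\,\frac tT\,R^{1/p},\qquad
R:=\frac{\sum_{i=1}^kE_i^p\,\phi_T(E_i/T)^p}{\sum_{i=1}^kE_i^p}.
\end{equation}

The uniform OS $e^{-T}$ has mean $(k+1)/(n+1)$ and variance at most $(k+1)/(n+1)^2$, so $T-t=\op(1)$ by Chebyshev's inequality. Thus $t/T=1+\op(1/t)$. Also $B(T)=B(t)(1+\op(1))$, because regular variation holds locally uniformly~\cite[Theorem~1.5.2]{BGT}. Inserting \eqref{key} in $R$ and using $A_{p+1}/A_p\to p+1$,
\begin{align*}
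R&=1+p\Big(\frac{B(T)}\theta-\frac{A_{p+1}}{2TA_p}\Big)+O\Big(\frac{A_{p+2}}{T^2A_p}\Big)+\op(B(T))\\
&=1+p\Big(\frac{B(t)}\theta-\frac{p+1}{2t}\Big)+\op(\varepsilon_n).
\end{align*}
Since $R^{1/p}=1+(R-1)/p+\Op(\varepsilon_n^2)$ and $N_k\to1$, \eqref{factor} yields \eqref{rep}.

If $p>-1/2$, the RV's $E_i^p/\Gamma(p+1)$ have mean $1$ and variance $\sigma_p^2$. The last assertion is the central limit theorem for their average, followed by the delta method.
\end{proof}

\begin{remark}
The proof is unchanged if $b=B(s)/\theta+o(|B(s)|+1/s)$ uniformly, with this error replacing $o(B(s))$ in \eqref{key}. It therefore covers every continuously differentiable $L$ with $sL'(s)/L(s)=B(s)+o(|B(s)|+1/s)$. An example is the standard Gumbel model with $B\equiv0$.
\end{remark}

\subsection{Behaviour of the remaining classes}

The next two results give Theorems~4, 1 and~2 of~\cite{HCG}, again with remainder $\op(\varepsilon_n)$.

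\begin{theorem}\label{thG}
Theorem~\ref{main} holds for $\widetilde\theta^{\rm G}_p(k)$, with $(p+1)/(2t)$ replaced by $(p-1)/(2t)$ and with $N_k$ multiplied by a deterministic factor $1+O(k^{-1}\ln k)$.
\end{theorem}

\begin{proof}
Let $t':=\ln\frac{n+1}{k+1}=t+o(1)$, $e_i:=\ln\frac{k+1}i$ and $a_q:=\frac1k\sum_{i=1}^k e_i^q$. For $q=1,2,3$, these Riemann sums of a monotone function tend to $\int_0^1(-\ln u)^q\,du=q!$. Stirling's formula gives $a_1=1+O(k^{-1}\ln k)$. Since $|\ln(1+y)-y+y^2/2|\le y^3/3$ for all $y\ge0$,
\[
tD_n=\frac tk\sum_{i=1}^k\ln\Big(1+\frac{e_i}{t'}\Big)=a_1\Big(1-\frac1t+o(1/t)\Big).
\]
Divide \eqref{rep} by this quantity, and note that $a_1-1=o(k^{-1/2})$.
\end{proof}

\begin{theorem}\label{thH}
For every real $p$ and $\bullet\in\{{\rm GG},{\rm G}\}$, we have $\widehat\theta^\bullet_p(k)=\widetilde\theta^\bullet_1(k)+\op(1/t)$.
\end{theorem}

\begin{proof}
The case $p=0$ is an identity. Otherwise, apply $|e^z-1-z-z^2/2|\le|z|^3e^{|z|}$ to $z=pV_{ik}$. The log-excess associated with $E_i$ is at most $2E_i/T$, and $E_1^3e^{E_1/2}$ is integrable, so
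\[
\frac1k\sum_{i=1}^ke^{pV_{ik}}=1+p\,\PM_1(k)+p^2\,\PM_2(k)^2+\Op(t^{-3}).
\]
By Theorem~\ref{main}, both $t\,\PM_1(k)$ and $t\,\PM_2(k)$ tend to $\theta$. Therefore
\[
{\rm H}_p(k)=\PM_1(k)+p\{\PM_2(k)^2-\PM_1(k)^2\}+\Op(t^{-3})=\PM_1(k)+\op(t^{-2}).
\]
Multiply by $t$, or by $1/D_n\sim t$.
\end{proof}

\begin{corollary}
Suppose that $\sqrt kB(t)\to\lambda$ and $\sqrt k/t\to\eta$, both finite. For $p>-1/2$, $p\neq0$,
\[
\sqrt k\big(\widetilde\theta^\bullet_p(k)-\theta\big)\xrightarrow{d}
\mathcal N\Big(\lambda-\frac{\eta\theta(p\pm1)}2,\ \frac{\theta^2\sigma_p^2}{p^2}\Big),
\]
with the plus sign for ${\rm GG}$ and the minus sign for ${\rm G}$. For every real $p$, $\widehat\theta^\bullet_p(k)$ has the same limit law as $\widetilde\theta^\bullet_1(k)$.
\end{corollary}

\begin{proof}
Here $\sqrt k\,\varepsilon_n$ is bounded, so the remainders in Theorems~\ref{main}--\ref{thH} are $\op(k^{-1/2})$.
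\end{proof}

\section{Need for the three amendments}\label{s3}

\subsection{Uniformity in the second-order condition}

By the \emph{pointwise} SOC we mean the relation in \eqref{SOC} for each fixed $x>0$, without uniformity.

\begin{proposition}\label{counter}
Let $0<a<1$ and $k=\lfloor\sqrt n\rfloor$. There is a model in the Gumbel domain of attraction, satisfying \eqref{FOC} with $\theta=1$ and the pointwise SOC with $B(s)=-1/s$, for which
\[
t^a\big(\widetilde\theta^{\rm GG}_1(k)-1\big)\to\tfrac12
\]
in probability along a subsequence. Hence \eqref{printed}, which gives an error $\Op(1/t)$, fails for this model.
\end{proposition}

\begin{proof}
For large $s$ take $Q(s)=s\exp\{1/s+r(s)\}$, with $r(s):=s^{-1-a}\sin s$. Then $Q'(s)\to1$. So $Q$ is ultimately increasing and $Q(s+x)-Q(s)\to x$, and it defines a tail in the Gumbel domain. Since $r(s)=o(1/s)$, the pointwise SOC holds with $\beta=-1$ and $B(s)=-1/s$.

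Without $r$, \eqref{SOC} holds exactly, and Theorem~\ref{main} shows that the estimator is $1+\Op(1/t)$. For $p=1$ the estimator is linear in $\ln Q$, so $r$ adds to it
\begin{align*}
\frac tk\sum_{i=1}^k\{r(T+E_i)-r(T)\}
&=\frac{t}{T^{1+a}}\bigg\{\frac1k\sum_{i=1}^k\sin(T+E_i)-\sin T+O\Big(\frac{A_1}{T}\Big)\bigg\}\\
&=t^{-a}\Big\{\frac{\cos t-\sin t}2+\op(1)\Big\}.
\end{align*}
The last step uses the addition formula, $\mathbb E\sin E_1=\mathbb E\cos E_1=1/2$ and $T-t=\op(1)$. As $t\to\infty$ with increments tending to zero, $\cos t\to1$ along a subsequence.
\end{proof}

For positive $p$, the proof of Theorem~\ref{main} also shows what remains true under the pointwise SOC. By Proposition~\ref{counter}, the additional term below cannot be improved by any power of $t$.

\begin{proposition}
Assume \eqref{FOC}, \eqref{int} and the pointwise SOC, with $sB(s)$ bounded. For $p>0$, \eqref{rep} holds with an additional term $\op(tB(t))$. In particular, it holds unchanged if $B(s)=O(s^{-2})$.
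\end{proposition}

\begin{proof}
The difference $\{\ln L(sx)-\ln L(s)\}/B(s)-K_\beta(x)$ still tends to zero uniformly on $[1,2]$, by~\cite[Theorem~3.1.16]{BGT}. So for $y\le1$ we have $0\le\phi_s(y)=f(y,B(s)/\theta)+d$, where $yd=o(B(s))$ uniformly. With $q:=\max(p,1)$, this adds $O(|d|+|d|^q)$ to \eqref{key}. The case $y>1$ did not use the SOC. The resulting addition to $R$ is
\[
\op(|TB(T)|)\,\frac{A_{p-1}}{A_p}+\op(|TB(T)|^q)\,\frac{A_{p-q}}{A_p}=\op(tB(t)),
\]
because $p-1$ and $p-q$ exceed $-1$. Now use \eqref{factor} as before.
\end{proof}

\subsection{Cancellation of the bias terms}

Let $p>-1/2$, $p\neq 0$, $\alpha:=\theta(p+1)/2$ and $c_n:=B(t)/\theta-(p+1)/(2t)$. If $\varepsilon_n=O(|c_n|+k^{-1/2})$, the remainder in \eqref{rep} can be shared between $c_n\,\op(1)$ and $Z_n$, and Theorem~\ref{main} gives \eqref{printed} exactly as written. This happens for every intermediate $k$ if $\alpha$ is not a limit point of $sB(s)$, and for every $B$ if $\sqrt k/t$ is bounded.

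In the remaining case \eqref{printed} can fail. The model $\ln L(s)=-\alpha/s$ satisfies \eqref{SOC} both with $B(s)=\alpha/s$ and with $B(s)=\alpha/s+\theta s^{-3/2}$. These choices give $c_n=0$ and $c_n=t^{-3/2}$. For $k=\lfloor\sqrt n\rfloor$, \eqref{printed} would make the same estimation error both $\Op(n^{-1/4})$ and equivalent in probability to $\theta t^{-3/2}$, which is impossible.

\subsection{Exponents between $-1$ and $-1/2$}

For $-1<p\le-1/2$, $\Gamma(2p+1)$ is negative or infinite, so \eqref{printed} has no meaning. Representation \eqref{rep} still holds, and it only remains to identify the limit law of $N_k$. With $\gamma:=-1/p\in(1,2]$,
\[
\mathbb P(E_1^p>x)=1-\exp(-x^{-\gamma})\sim x^{-\gamma},\qquad x\to\infty .
\]
For IID positive RV's with this tail, the centred sum of $k$ terms divided by $\sqrt{k\ln k}$ is asymptotically standard normal if $\gamma=2$. If $\gamma<2$, the centred sum divided by $k^{1/\gamma}$ converges in law to a non-degenerate $\gamma$-stable RV $S_\gamma$ (Feller~\cite[Section~XVII.5]{Fel}). The delta method gives
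\[
\sqrt{\frac k{\ln k}}\,(N_k-1)\xrightarrow{d}\mathcal N\Big(0,\frac4\pi\Big)\quad\text{if }p=-\tfrac12,
\qquad
k^{1+p}(N_k-1)\xrightarrow{d}\frac{S_\gamma}{p\,\Gamma(p+1)}\quad\text{if }p<-\tfrac12 .
\]
Both rates are slower than $\sqrt k$, so no other value of $\sigma_p$ would restore \eqref{printed} in this range.

\section{Conclusions}\label{s4}

The second-order behaviour of the power mean WTC-estimator follows from the identity \eqref{factor} and the estimate \eqref{key}. The noise is that of a power mean of IID exponential RV's. The two bias terms come from the two partial derivatives of $f$ at the origin, and the factor $p+1$ is the mean of an exponential RV weighted by its $p$-th power. One argument serves for every $p>-1$, $p\ne0$, and every intermediate $k$, and the behaviour of the other three classes follows from it.

\end{document}
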